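# When PCA is optimal at the boundary of High Dimension, Low Sample Size asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the sample size $n$ is fixed, the dimension $d$ grows and the leading eigenvalues are of order $d$, the angles between the sample and population principal component (PC) spaces have a nondegenerate limit law. Can another estimator do better? We give necessary and sufficient conditions in a spiked model with Gaussian scores and independent additive noise of known law. The set of possible PC spaces is arbitrary, and the noise need only have the usual geometric representation. Allowing for a vanishing perturbation of the data, PCA is asymptotically minimax if and only if two conditions hold: the law of a pair of noise vectors is asymptotically unchanged by rotating the pair, and noise vectors asymptotically span a possible PC space. Under uniform $\rho$-mixing with bounded fourth moments, the first condition says that the noise is asymptotically Gaussian. For a single spike, we give an explicit gain from shrinking toward an arbitrary set. For stationary mixing noise and fewer spikes than observations, we regress the leading sample eigenvectors on nonlinear functions of the remaining ones. This requires no knowledge of the noise law and, with enough regressors, improves on PCA uniformly over all loadings whenever the noise is not Gaussian.

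*Keywords:* Principal component analysis, high dimension low sample size, minimax estimation, canonical angles, $\rho$-mixing, characterization of the normal distribution

## 1. Introduction

Principal component analysis (PCA) is routinely applied to High Dimension, Low Sample Size (HDLSS) data, and its error is well understood when $d\to\infty$ with $n$ fixed ([1], [2], [3]). A description of that error does not say whether the data or the method is to blame. When is the error of PCA unavoidable? We answer this question at the boundary between consistency and strong inconsistency.

Let $X$ be the $d\times n$ data matrix. We write the spiked model in the additive form

$$Y=d^{-1/2}X=UW'+N. \tag{1}$$

The unknown $d\times m$ matrix $U$ has orthonormal columns. The $n\times m$ score matrix $W$ has independent entries, distributed as $\mathcal N(0,\sigma_j^2)$ in column $j$. The numbers $\sigma_j>0$, $m$ and $n\ge\max(2,m)$ are fixed. The noise $N$ is independent of $W$, and its columns $N_i$ are independent with a common law that does not depend on $U$. Our standing assumption is the geometric representation of [2], with the noise level scaled to one:

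**(c1)** $N'N\to I_n$ in probability as $d\to\infty$.

We call $\mathrm{span}(U)$ the PC space. It agrees asymptotically with the leading population eigenspace whenever the covariance of $N_1$ tends to zero in operator norm.

Let $\varphi_i(\cdot)$ denote the $i$th largest eigenvalue. Jung, Sen and Marron [1] showed, in a closely related model, that the canonical angles between the sample and population PC spaces converge to random angles $\theta_i$ given by

$$\cot^2\theta_i=\varphi_i(W'W),\qquad i=1,\dots,m. \tag{2}$$

The limit depends on neither $U$ nor the noise law. In their Remark 1 they suggest that little can be done about this error without an assumption such as sparsity, because its direction is unpredictable.

Several particular assumptions are known to help. Sparsity can restore consistency [4]. Alignment with known directions permits James–Stein shrinkage ([5], [6]); see [7] for recent developments. In the other direction, [8] proves that PCA is best invariant in a Gaussian rank one model. Minimax rates for general constraint sets are studied in [9], but rates cannot separate two estimators whose errors are both of order one. When both dimensions of the matrix grow, PCA can be improved by transforming the entries if the noise is independent with a smooth non-Gaussian density [10], or by learning the distribution of the loadings [11]. Its optimality for rotation invariant signal and noise is discussed in [12]. We know of no earlier necessary and sufficient condition that covers arbitrary constraint sets and arbitrary dependence among the noise coordinates.

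Our main result, Theorem 2, is such a condition. Informally, PCA is optimal exactly when the noise behaves like Gaussian noise under rotations and the loadings could be mistaken for noise.

The proof rests on the nondegeneracy of (2). The sample eigenvector is a random point on the quarter circle joining the true direction to a noise direction, and its position has a positive density along the whole arc. Averaging over that position integrates a derivative along the arc. Any Lipschitz statistic that distinguishes the two endpoints can therefore be turned into a better estimator. Integration along such an arc is familiar from the Maurey–Pisier proof of Gaussian concentration [13].

Section 2 develops this idea for one spike, with an explicit risk bound. Section 3 gives the general characterization. Section 4 shows that, for stationary mixing non-Gaussian noise, the error of PCA can be partly predicted from the eigenvectors that are usually discarded.

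## 2. Range of improvement in the single spike model

We first fix notation, for general $m$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The symbol $o_p(1)$ denotes a term whose norm tends to zero in probability, uniformly in $U$. The loss of a subspace with orthonormal basis $\hat U$ is the squared Euclidean sine metric

$$\rho_s^2=m-\|\hat U'U\|^2,$$

which is the sum of the squared sines of the canonical angles.

Write $W=VB$ with $B=(W'W)^{1/2}$. Then $V$ is uniform among $n\times m$ matrices with orthonormal columns, and is independent of $B$. Let $\Pi=VV'$, and let $\hat\Pi$ be the projection onto the first $m$ eigenvectors of $Y'Y$. The sample PC space is the column space of $Y\hat\Pi$. The next lemma restates the limit of [1] in the form we need.

**Lemma 1.** *Under (c1):*

*(i) $\sup_{\|u\|=1}P(|u'N_1|>\epsilon)\to0$ for every $\epsilon>0$.*

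*(ii) $Y'Y=I+WW'+o_p(1)$, $\hat\Pi=\Pi+o_p(1)$, and the canonical angles of the sample PC space are $\theta_i+o_p(1)$. Hence the risk of PCA converges, uniformly in $U$, to*

$$R_0=E\,\mathrm{tr}(I+W'W)^{-1}.$$

*Part (ii) remains true if $Y$ is replaced by $Y+o_p(1)$.*

*Proof.* Take $k$ independent noise vectors. By (c1) their Gram matrix tends to $I_k$. Thus, with probability tending to one, $\sum_{i\le k}(u'N_i)^2\le2$ for all unit vectors $u$. The supremum in (i) is therefore at most $2/(k\epsilon^2)+o(1)$, and $k$ is arbitrary.

It follows that $U'N=o_p(1)$, which gives the limits of $Y'Y$ and $\hat\Pi$. The sample PC space then has an orthonormal basis $(UB+NV)(I+B^2)^{-1/2}+o_p(1)$. Multiplying by $U'$ gives $B(I+B^2)^{-1/2}+o_p(1)$, whose singular values are $\cos\theta_i+o_p(1)$. □

Now let $m=1$, and suppose $u=U$ is known to lie in a closed subset $\Theta_d=-\Theta_d$ of the unit sphere. Nothing is assumed about the shape of $\Theta_d$.

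Let $f$ be the density of the limiting angle $\theta=\mathrm{arccot}\|W\|$. It is positive and continuous on $(0,\pi/2)$. For $0<\omega<\pi/2$ put

$$p(s)=f(s)\sin^2s,\qquad b(s)=\min\{1,\lambda/p(s)\},$$

where $\lambda>0$ is chosen so that $\int_0^{\pi/2}b=\omega$. Set $b=1$ at the endpoints.

Let $\hat u$ be the first sample eigenvector, and estimate $\theta$ by $\sin^2\hat\theta=\min\{1,1/\varphi_1(Y'Y)\}$. Let $\hat v$ be a point of $\Theta_d$ nearest to $\hat u$, and put $g=\hat v'\hat u$. For $0<r<1$ define

$$\tilde u=\hat u\cos\hat\theta+b(\hat\theta)\,t\sin\hat\theta,\qquad t=\frac{r(\hat v-g\hat u)}{\sqrt{1-r^2g^2}}. \tag{3}$$

We estimate the direction by that of $\tilde u$, or by $\hat u$ if $\tilde u=0$.

**Theorem 1.** *Assume (c1) and $m=1$. If $\liminf_d E\,\mathrm{Angle}(NV,\Theta_d)\ge\omega$, then*

$$\limsup_{d\to\infty}\sup_{u\in\Theta_d}E\sin^2\mathrm{Angle}(\tilde u,u)\le E\big[\{1-b(\theta)^2\}\sin^2\theta\big]+2\lambda\arccos r .$$

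The last term can be made arbitrarily small by taking $r$ near one. The first term is strictly below $R_0=E\sin^2\theta$, and it decreases from $R_0$ to zero as $\omega$ goes from $0$ to $\pi/2$. The estimator uses the noise law only through the lower bound $\omega$.

*Remark 1.* For white Gaussian noise, $NV$ has a uniform direction. One may then take $\omega=\pi/4$ for loadings of one sign, and $\omega=\pi/2-\beta$ for loadings within an angle $\beta\in(0,\pi/2)$ of a known line. By a union bound over spherical caps, one may take $\sin\omega=e^{-C}$ for any set of at most $e^{Cd}$ directions, however large the constant $C$ is. Bounded loadings, $\sqrt d\max_j|u_j|\le C$, also give some $\omega>0$.

*Proof of Theorem 1.* Changing the signs of $\hat u$ and $\hat v$ together does not affect the estimated line. We may therefore assume

$$\hat u=y_\theta+o_p(1),\qquad y_s=u\cos s+e\sin s,$$

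where $e=NV+o_p(1)$ is the normalized projection of $NV$ onto $u^\perp$. If that projection vanishes, take any fixed unit vector in $u^\perp$. Note that $e$ is independent of $\theta$.

For each unit vector $v$, the function $s\mapsto\arccos(r\,v'y_s)$ has first derivative bounded by $1$ and second derivative bounded by a constant $C_r$. Define

$$D(s)=\min_{v\in\Theta_d}\arccos(r\,v'y_s),\qquad D_\delta(s)=\frac{D(s+\delta)-D(s)}{\delta},$$

for fixed $\delta>0$. Then $|D_\delta|\le1$.

At $s=\theta$, the choice $v=\hat v$ attains the minimum up to $o_p(1)$. The derivative of the corresponding function is $-t'\dot y_\theta+o_p(1)$, where the dot denotes differentiation in $s$. Taylor's formula gives

$$D_\delta(\theta)\le-t'\dot y_\theta+C_r\delta+o_p(1).$$

Since $u=y_\theta\cos\theta-\dot y_\theta\sin\theta$ and $\|t\|\le1$,

$$\begin{aligned}\sin^2\mathrm{Angle}(\tilde u,u)&\le\|\tilde u-u\|^2=\|b(\theta)t+\dot y_\theta\|^2\sin^2\theta+o_p(1)\\&\le\{1+b(\theta)^2-2b(\theta)D_\delta(\theta)\}\sin^2\theta+2C_r\delta+o_p(1).\end{aligned} \tag{4}$$

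All terms are bounded, so we may take expectations, integrating first over $\theta$ with $e$ fixed. With integrals over $(0,\pi/2)$,

$$\int pbD_\delta=\int pb^2+\lambda\int(D_\delta-b)+\int(pb-\lambda)(D_\delta-b).$$

The last integrand is nonnegative. Indeed, $pb=\lambda$ except where $b=1$, and there both factors are nonpositive. Also

$$\int D_\delta\ge D(\pi/2)-D(0)-\delta\ge\mathrm{Angle}(e,\Theta_d)-\arccos r-\delta .$$

Hence $E\int pbD_\delta\ge\int pb^2-\lambda(\arccos r+\delta)-o(1)$. Substitute this into the expectation of (4), and let $d\to\infty$ and then $\delta\to0$. □

## 3. Optimality under the general spiked model

We return to general $m$ and determine when no improvement is possible.

### 3.1. Necessary and sufficient conditions

Let $\Theta_d$ be a nonempty closed set of $d\times m$ matrices with orthonormal columns, invariant under right multiplication by the orthogonal group $\mathcal O(m)$. Thus $\Theta_d$ represents an arbitrary closed set of PC spaces.

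The distance between the laws of two random matrices is measured by

$$\mathcal T(A,A^*)=\inf E\min(1,\|A-A^*\|),$$

where the infimum is over all couplings. We use two standard facts ([14], Chapter 5). First, $\mathcal T(A,A^*)$ is the supremum of $EG(A)-EG(A^*)$ over 1-Lipschitz functions $G$ with values in $[0,1]$. Second, optimal couplings exist and can be chosen measurably in a parameter.

Let $P_U$ be the law of $Y$, and define the minimax risk with tolerance $\epsilon\ge0$ by

$$R_d(\epsilon)=\inf_{\hat U}\ \sup_{U\in\Theta_d}\ \sup_{P:\,\mathcal T(P,P_U)\le\epsilon}E_P\,\rho_s^2 .$$

Estimators may be randomized, and may depend on $\Theta_d$, the $\sigma_j$ and the noise law. By Lemma 1, $\limsup R_d(\epsilon_d)\le R_0$ whenever $\epsilon_d\to0$.

We say that PCA is *asymptotically minimax* if $R_d(0)\to R_0$. We say that it is *weakly minimax* if $R_d(\epsilon_d)\to R_0$ for some $\epsilon_d\to0$. The first property implies the second. The second disregards gains that can be destroyed by changing the entries of $X$ by $o_p(1)$ in root mean square.

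The two relevant conditions are a rotation condition on the noise and a fullness condition on $\Theta_d$.

**(R)** $\mathcal T([N_1,N_2]Q,\,[N_1,N_2])\to0$ for every $Q\in\mathcal O(2)$.

**(F)** $\min_{U\in\Theta_d}\|[N_1,\dots,N_m]-U\|\to0$ in probability.

**Theorem 2.** *In model (1) under (c1), PCA is weakly minimax if and only if (R) and (F) hold. More precisely:*

*(i) If (R) and (F) hold, then $R_d(\epsilon_d)\to R_0$ for some $\epsilon_d\to0$. If in addition $N_1\sim\mathcal N(0,\Psi_d/d)$, with the eigenvalues of $\Psi_d$ bounded away from $0$ and $\infty$, then $R_d(0)\to R_0$.*

*(ii) If (R) or (F) fails, there are an estimator, a constant $c>0$ and a subsequence of dimensions with the following property. For every $\epsilon_d\to0$, the maximal risk of the estimator with tolerance $\epsilon_d$ is eventually at most $R_0-c$ along the subsequence.*

No moments, mixing or smoothness of the noise are assumed for the equivalence. The proof of (i) bounds each canonical angle separately. That part therefore also holds for the gap metric, and for every continuous loss that is nondecreasing in each angle, with $R_0$ replaced by the corresponding risk of PCA.

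*Remark 2.* If $U$ is unrestricted, (F) follows from (c1), and only the noise matters. For white Gaussian noise, (R) is automatic, and only $\Theta_d$ matters. When $m=1$, PCA is then asymptotically minimax if and only if $\Theta_d$ has full Gaussian width:

$$d^{-1/2}E\max_{u\in\Theta_d}u'Z\to1,\qquad Z\sim\mathcal N(0,I_d).$$

For example, the restriction $\sqrt d\max_j|u_j|\le C_d$ permits a uniform improvement when $C_d\ge 1$ is bounded, and permits none when $C_d\to\infty$.

*Proof of Theorem 2(i).* Every element of $\mathcal O(k)$ is a product of orthogonal transformations acting on two coordinates. Since the noise vectors are independent, (R) and the triangle inequality give

$$\mathcal T([N_1,\dots,N_k]Q,\,[N_1,\dots,N_k])\to0\quad\text{for all }k\ge2,\ Q\in\mathcal O(k). \tag{5}$$

Let $N_0$ consist of $m$ further noise vectors, independent of $(W,N)$. As a prior, let $U$ be a measurably chosen point of $\Theta_d$ nearest to $N_0$. By (F), $U=N_0+o_p(1)$. Put

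$$M=[N_0,N],\qquad S_1=\begin{pmatrix}W'\\ I_n\end{pmatrix}(I+WW')^{-1/2},$$

and complete $S_1$ measurably to $S=[S_1,S_2]\in\mathcal O(m+n)$. Write $S_{20}$ for the first $m$ rows of $S_2$. Then

$$N_0W'+N=MS_1(I+WW')^{1/2},\qquad N_0=MS_1(I+WW')^{-1/2}W+MS_2S_{20}'. \tag{6}$$

Apply (5) conditionally on $W$ and use dominated convergence. On an enlarged probability space,

$$[MS_1,MS_2]=[N^*,N^{**}]+o_p(1),$$

where $[N^*,N^{**}]$ consists of independent noise vectors and is independent of $W$. By (6), the matrix $Y^*=N^*(I+WW')^{1/2}$ satisfies $Y^*=Y+o_p(1)$.

Any estimator $\hat U$ computed from $Y^*$ is independent of $N^{**}$. Lemma 1(i) gives $\hat U'N^{**}=o_p(1)$, uniformly over estimators. Hence

$$\hat U'U=\hat U'N^*(I+WW')^{-1/2}W+o_p(1).$$

The operator norm of $\hat U'N^*$ is at most $1+o_p(1)$, and the singular values of $(I+WW')^{-1/2}W$ are the $\cos\theta_i$. So the ordered canonical angles of $\hat U$ are at least $\theta_i-o_p(1)$, and its average loss is at least $R_0-o(1)$.

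Set $\epsilon_d^2=E\min(1,\|Y^*-Y\|)$. Given $U$, the matrix $Y$ has law $P_U$. By Markov's inequality, the conditional law of $Y^*$ is within $\epsilon_d$ of $P_U$, except on a set of prior probability at most $\epsilon_d$. Thus $R_d(\epsilon_d)\ge R_0-m\epsilon_d-o(1)$.

Now suppose that the noise is Gaussian as in the statement. Let $P$ be the law of $(N_0,W,Y)$ under the same prior. Let $P^0$ be its law when $Y=N_0W'+N$ instead. Uniform integrability gives $E\|U-N_0\|^2\to0$, so the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P\|P^0)=\frac d2E\|\Psi_d^{-1/2}(U-N_0)W'\|^2=o(d).$$

For an estimator $\hat U$ and $\delta>0$, consider the event

$$A=\big\{\|\hat U'\{N_0-YW(I+W'W)^{-1}\}\|>\delta\big\}.$$

Under $P^0$, the matrix in the inner braces equals $MS_2S_{20}'$ by (6). Moreover, $MS_2$ is independent of $(W,Y)$ and has independent $\mathcal N(0,\Psi_d/d)$ columns. The entries of $\hat U'MS_2$ are therefore conditionally centered normal with variance $O(1/d)$. So $P^0(A)\le2m^2e^{-c_\delta d}$, with $c_\delta>0$ independent of the estimator. The entropy inequality gives

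$$P(A)\le\frac{\mathrm{KL}(P\|P^0)+\log2}{\log\{1/P^0(A)\}}\to0 .$$

Under $P$ we thus have $\hat U'U=\hat U'YW(I+W'W)^{-1}+o_p(1)$. By Lemma 1, the singular values of $YW(I+W'W)^{-1}$ are $\cos\theta_i+o_p(1)$. The same lower bound on the angles follows, now with no perturbation. □

### 3.2. Improvement from a separating statistic

Part (ii) follows from the next lemma. Let $Q=[Q_1,Q_2]$ be uniform on $\mathcal O(n)$, where $Q_1$ has $m$ columns. Let $O$ be uniform on $\mathcal O(m)$, with $Q$, $O$ and $N$ independent.

**Lemma 2.** *Assume (c1). Suppose there are $\gamma>0$, a continuous function $a:\mathcal O(n)\to[0,1]$, and 1-Lipschitz functions $F_d:\mathbb R^{d\times n}\to[-1,1]$ such that, along a subsequence,*

$$E\,a(Q)\{F_d(NQ)-F_d([UO,NQ_2])\}\ge\gamma\quad\text{for all }U\in\Theta_d. \tag{7}$$

*Then the conclusion of Theorem 2(ii) holds.*

*Proof.* Lasry and Lions [15] showed that for each $\delta>0$ there is a constant $L$ with the following property. Every bounded 1-Lipschitz function on a Hilbert space is uniformly within $\delta$ of a 1-Lipschitz function whose gradient is $L$-Lipschitz. We may therefore replace $F_d$ by such a function $F$, with $L$ independent of $d$, at the cost of replacing $\gamma$ by $\gamma/2$. Write $\nabla_1F$ for the gradient in the first $m$ columns.

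*The estimator.* Draw an independent standard Gaussian $n\times n$ matrix $[\Gamma_1,\Gamma_2]$, where $\Gamma_1$ has $m$ columns. Apply Gram–Schmidt to $[\hat\Pi\Gamma_1,(I-\hat\Pi)\Gamma_2]$ to obtain $\hat Q=[\hat Q_1,\hat Q_2]$. Then

$$H=Y\hat Q_1(\hat Q_1'Y'Y\hat Q_1)^{-1/2}$$

is an orthonormal basis of the sample PC space.

Fix an integer $k$, and put

$$s_i=\frac{(i-\frac12)\pi}{2k},\qquad A_i=\{\|B-I_m\cot s_i\|<\eta\},\qquad i=1,\dots,k .$$

For small $\eta>0$ these events are disjoint and have positive probability. They depend only on the eigenvalues of $B$. Define $\hat A_i$ by replacing those eigenvalues with $\{\varphi_j(Y'Y)-1\}_+^{1/2}$, $j\le m$. By Lemma 1, $P(A_i\triangle\hat A_i)\to0$.

On $\hat A_i$, estimate the PC space by the column space of

$$H-\kappa\,c_i\,a(\hat Q)\,\nabla_1F([H,Y\hat Q_2]),\qquad c_i=\frac{\pi}{2k\,P(A_i)\sin2s_i},$$

where $0<\kappa\le1/(2\max_ic_i)$. Outside these events, use PCA.

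*Its risk.* Construct $Q$ from $\Pi$ as $\hat Q$ was constructed from $\hat\Pi$, and put $O=V'Q_1$. Given $\Pi$, the matrix $V$ is a uniform orthonormal basis of the range of $\Pi$, independent of $\Gamma_1$ and $\Gamma_2$. Therefore $Q,O,B,N$ are independent, and $Q$ and $O$ are uniform. Also $\hat Q=Q+o_p(1)$, and

$$YQ_1=UBO+NQ_1,\qquad YQ_2=NQ_2 .$$

We work on the event $\mathcal G=\{\|N\|^2\le n+1\}$, whose probability tends to one. Put $y_s=UO\cos s+NQ_1\sin s$.

For $\|\Delta\|\le1/2$, differentiating the projection onto the column space of $H+\Delta$ gives

$$\rho_s^2(H+\Delta)=\rho_s^2(H)-2\langle(I-HH')UU'H,\Delta\rangle+\text{remainder},$$

where the remainder is at most $C\|\Delta\|^2$ in absolute value and $C$ depends only on $m$.

On $A_i$, up to errors of norm $C_k\eta+o_p(1)$, we have $H=y_{s_i}$ and $U'H=O\cos s_i$. To the same accuracy,

$$-2(I-HH')UU'H=-2(UO\cos s_i-y_{s_i}\cos^2s_i)=\dot y_{s_i}\sin2s_i .$$

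The event $A_i$ is independent of $(Q,O,N)$, and $c_iP(A_i)$ does not depend on $\eta$. Hence the risk of our estimator minus that of PCA is at most

$$-\kappa\,E\Big[1_{\mathcal G}\,a(Q)\,\frac{\pi}{2k}\sum_{i=1}^k\langle\nabla_1F([y_{s_i},NQ_2]),\dot y_{s_i}\rangle\Big]+C_k\kappa\eta+C_{k,\eta}\kappa^2+o(1). \tag{8}$$

The normalized sum is a Riemann sum for

$$\int_0^{\pi/2}\frac{d}{ds}F([y_s,NQ_2])\,ds=F(NQ)-F([UO,NQ_2]).$$

On $\mathcal G$ the integrand has a Lipschitz constant depending only on $L$, $m$ and $n$. So the error of the Riemann sum is at most $C'/k$. By (7), the bound (8) is at most

$$-\kappa(\gamma/2-C'/k-C_k\eta)+C_{k,\eta}\kappa^2+o(1).$$

Choose $k$ large, then $\eta$ small, then $\kappa$ small. The result is a negative constant plus $o(1)$, uniformly in $U\in\Theta_d$.

Finally, data whose law is within $\epsilon_d\to0$ of $P_U$ can be realized as $Y+o_p(1)$. Such a change affects only the $o_p(1)$ terms above. □

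*Proof of Theorem 2(ii).* Suppose first that (R) fails. Reflections generate $\mathcal O(2)$, so (R) fails for some reflection. There are then a unit vector $q\in\mathbb R^n$ and $\gamma_0>0$ such that, along a subsequence,

$$\mathcal T(N,\,N(I-2qq'))>2\gamma_0 .$$

Let $Q^0\in\mathcal O(n)$ have first column $q$, and put $J=\mathrm{diag}(-1,1,\dots,1)$. Then $\mathcal T(NQ^0,NQ^0J)>2\gamma_0$. By duality there is a 1-Lipschitz $G_d$ with values in $[0,1]$ such that

$$F_d(y)=\tfrac12\{G_d(y)-G_d(yJ)\}$$

satisfies $EF_d(NQ^0)\ge\gamma_0$. By (c1) and the Lipschitz property, $E\{F_d(NQ)\mid Q\}\ge\gamma_0/2$ for $Q$ in a fixed neighborhood of $Q^0$ and all large $d$ in the subsequence.

The function $F_d$ is odd in its first column, and the law of $O$ is unchanged by a sign change of its first column. Hence $E\{F_d([UO,NQ_2])\mid Q\}=0$. So (7) holds, for some $\gamma>0$, with any nonzero continuous $a$ with values in $[0,1]$ supported in that neighborhood.

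Suppose next that (R) holds and (F) fails. Let $F_d(y)$ be the distance from the first $m$ columns of $y$ to $\Theta_d$, truncated at one. Then $F_d([UO,NQ_2])=0$ for $U\in\Theta_d$. By (5), $EF_d(NQ)=EF_d(N)+o(1)$, and this stays away from zero along a subsequence. So (7) holds with $a=1$. □

### 3.3. Noise satisfying a $\rho$-mixing condition

In a fixed dimension, exact invariance of an independent pair under rotations characterizes the centered Gaussian laws; see [16]. We now prove an approximate version in growing dimension, under a uniform form of the assumptions used in [1].

**(c2)** In some orthonormal basis, which may depend on $d$, the coordinates of $N_1$ are $(\lambda_j/d)^{1/2}Z_j$. Here $d^{-1}\sum_j\lambda_j\to1$, $EZ_j=0$, $EZ_j^2=1$ and $EZ_j^4\le C$. For all $d$ and $l$, the maximal correlation between $\sigma(Z_j:j\le l)$ and $\sigma(Z_j:j\ge l+g)$ is at most $\rho(g)$, where $\rho(g)\to0$ as $g\to\infty$.

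**Theorem 3.** *Under (c2), condition (R) is equivalent to*

$$\inf_{\Psi}\mathcal T\big(N_1,\mathcal N(0,\Psi)\big)\to0. \tag{9}$$

*Thus, under (c1) and (c2), PCA is weakly minimax if and only if (9) and (F) hold.*

The limit law (2) is the same for all such noise, but it is optimal only when the whole noise vector is close to a Gaussian vector.

*Proof.* Centered Gaussian noise satisfies (R) exactly, so (9) implies (R).

Conversely, (5) gives $\mathcal T(N_1,k^{-1/2}\sum_{i\le k}N_i)\to0$ for each fixed $k$. It suffices to show that this normalized sum is close to a Gaussian vector for large $k$, uniformly in $d$. We couple successive blocks, in the manner of [17].

Divide the coordinates periodically into blocks of length $b$, separated by gaps of length $g$. Among the $b+g$ shifts of this pattern, one assigns at most a fraction $g/(b+g)$ of $\sum_j\lambda_j$ to the gaps. Use that shift.

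Fix a block, and let $\mathcal F$ be generated by the earlier blocks of all $k$ copies. Write the $Z$-coordinates of copy $i$ in this block as $\mu_i+\xi_i$, where $\mu_i$ is their conditional mean given $\mathcal F$. The $\mu_i$ are independent and centered. Each coordinate $\mu$ of $\mu_i$ satisfies

$$E\mu^2=E\mu Z_j\le\rho(g)(E\mu^2)^{1/2}$$

for the corresponding $Z_j$. So each coordinate of $k^{-1/2}\sum_i\mu_i$ has variance at most $\rho(g)^2$.

Given $\mathcal F$, the $\xi_i$ are independent and centered. Put $\Sigma=E\xi_1\xi_1'$. As $k\to\infty$ with $b$ fixed, the fourth moment bound gives

$$k^{-1}\sum_iE(\xi_i\xi_i'\mid\mathcal F)-\Sigma\to0\ \text{ in }L_2,\qquad k^{-2}\sum_iE(\|\xi_i\|^4\mid\mathcal F)\to0\ \text{ in }L_1,$$

uniformly over dimensions and blocks.

The matrices $\Sigma$ range over a bounded set. Weak convergence together with convergence of second moments implies convergence in quadratic transport distance. By Lyapunov's theorem, the squared quadratic transport distance from the conditional law of $k^{-1/2}\sum_i\xi_i$ to $\mathcal N(0,\Sigma)$ therefore tends to zero in probability, uniformly. It is at most the sum of the traces of the two covariances, which is bounded in $L_2$. Its mean is thus at most some $\eta_k\to0$, uniformly over dimensions and blocks.

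Use an optimal conditional coupling in each block, with fresh randomization. Each resulting Gaussian block is independent of the preceding ones, because its conditional law given them is fixed. Fill the gaps with zeros and restore the factors $(\lambda_j/d)^{1/2}$. We obtain a centered Gaussian vector whose mean squared distance from $k^{-1/2}\sum_iN_i$ is at most

$$\Big(d^{-1}\sum_j\lambda_j\Big)\Big\{\frac g{b+g}+2\rho(g)^2+2\eta_k\Big\}.$$

Choose $g$, then $b$, then $k$ large. □

We have not determined whether (R) implies (9) under (c1) alone. Theorem 2 does not depend on this.

## 4. Limits after regression on the noise eigenvectors

The estimator in Section 3.2 may depend on the noise law, and its gain may be small. For stationary noise there is a direct construction with an explicit limit law.

**(c3)** $\sqrt d\,N_1=(\varepsilon_1,\dots,\varepsilon_d)'$ for a fixed, strictly stationary, mixing sequence $(\varepsilon_j)_{j\in\mathbb Z}$ with mean zero and variance one.

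Mixing is meant in the sense of ergodic theory, and is implied by $\rho$-mixing. The rows $e_j\in\mathbb R^n$ of $\sqrt d\,N$ then also extend to a stationary mixing sequence. In particular, (c1) follows from the ergodic theorem.

Assume $n>m$. Let $\hat r_j$ be the $j$th row of $X(I-\hat\Pi)$, and set $\hat r_j=0$ for $j\notin\{1,\dots,d\}$. This matrix is the part of the data carried by the sample eigenvectors numbered $m+1,\dots,n$. Enumerate as $q_1,q_2,\dots$ the functions

$$\cos\Big(\sum_{|l|\le L}t_l'r_l\Big),\qquad\sin\Big(\sum_{|l|\le L}t_l'r_l\Big),\qquad L\ge0,\ t_l\in\mathbb Q^n,$$

of a sequence $(r_l)$. Form the $d\times k$ matrix with $(j,i)$ entry $q_i((\hat r_{j+l})_l)$, center its columns, and divide by $\sqrt d$. Call the result $\hat\Phi$. With $\hat U_m$ the first $m$ sample eigenvectors, estimate the PC space by the column space of

$$\hat U_m-\hat\Phi(\hat\Phi'\hat\Phi+k^{-1}I)^{-1}\hat\Phi'\hat U_m. \tag{10}$$

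Thus each leading eigenvector is replaced by its residual from a ridge regression. Neither the noise law nor the $\sigma_j$ enter.

To describe the limit, hold $W$ fixed and put

$$\xi_j=(W'W)^{-1}W'e_j,\qquad r_j=(I-\Pi)e_j,$$

$$K_0=(W'W)^{-1}=\mathrm{Cov}(\xi_0),\qquad K_\infty=E\,\mathrm{Cov}(\xi_0\mid r_j,\ j\in\mathbb Z).$$

By (2), the limiting squared tangents for PCA are the eigenvalues of $K_0$.

**Theorem 4.** *In model (1), assume (c3) and $n>m$.*

*(i) For fixed $k$, the canonical angles of (10) converge in probability, uniformly in $U$, to the angles whose squared tangents are the eigenvalues of a matrix $K_k=K_k(W)$. In the positive semidefinite order $K_\infty\preceq K_k\preceq K_0$, and $K_k\to K_\infty$ as $k\to\infty$.*

*(ii) If $(\varepsilon_j)$ is Gaussian, then $K_\infty=K_0$. Otherwise $K_\infty\ne K_0$ almost surely.*

*(iii) If $\varepsilon_0$ takes countably many values, then $K_\infty=0$ almost surely.*

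In the limit, no canonical angle of (10) exceeds the corresponding angle of PCA. The limiting risk is $E\,\mathrm{tr}\,K_k(I+K_k)^{-1}$. For non-Gaussian noise and large $k$ it is strictly below $R_0$, with no assumption on the loadings. For discrete noise, letting $k$ grow slowly gives a consistent estimator at the boundary.

Subtracting the regression on residuals is the idea behind Pitman's estimator [18]. Part (ii) is an analogue of the theorem of Kagan, Linnik and Rao [19] on the sample mean, and uses their characteristic function method. In the HDLSS setting, the $d$ coordinates provide the replication needed to learn this regression with $n$ fixed.

Combining Theorems 2 and 4 removes the tolerance from the characterization.

**Corollary 1.** *In model (1), assume (c3) and $n>m$, and let the eigenvalues of $\mathrm{Cov}(\varepsilon_1,\dots,\varepsilon_d)$ be bounded away from $0$ and $\infty$. Then PCA is asymptotically minimax over $\Theta_d$ if and only if $(\varepsilon_j)$ is Gaussian and (F) holds.*

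*Remark 3.* The tolerance cannot be removed from Theorem 2 in general. Take $n>m$ and unrestricted $U$. Round independent standard normal noise entries to multiples of $h$, and rescale to unit variance. For fixed $h$, Theorem 4(iii) gives $R_d(0)\to0$. The same holds if $h=h_d\to0$ slowly enough, although (c1), (R) and (F) are then all satisfied.

*Proof of Theorem 4.* (i) We argue conditionally on $W$; dominated convergence then removes the conditioning. Let $q\in\mathbb R^k$ be the vector of the first $k$ functions evaluated at $(r_l)$, minus its mean. Put $C=Eqq'$ and $c=Eq\xi_0'$. Let $\Phi$ have the successive shifts of $q'/\sqrt d$ as its rows, and let $\Xi$ have rows $\xi_j'/\sqrt d$.

Each $q_i$ is bounded, Lipschitz, and depends on finitely many coordinates. Also $Y(\hat\Pi-\Pi)=o_p(1)$. Together with the ergodic theorem, this gives

$$\hat\Phi=\Phi+o_p(1),\qquad\Phi'\Phi\to C,\qquad\Phi'\Xi\to c,\qquad\Xi'\Xi\to K_0 .$$

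Let $\zeta_j$ be the shifts of any centered square integrable function of $(e_j)$. By mixing,

$$\sup_{\|u\|=1}\mathrm{Var}\Big(d^{-1/2}\sum_{j=1}^du_j\zeta_j\Big)\le d^{-1}\sum_{|j|<d}|\mathrm{Cov}(\zeta_0,\zeta_j)|\to0 .$$

Hence $U'\Phi$ and $U'\Xi$ are $o_p(1)$.

With probability tending to one, the sample PC space has the basis $Y\hat\Pi W(W'W)^{-1}=U+\Xi+o_p(1)$. The space (10) therefore has the basis

$$U+(\Xi-\Phi\beta)+o_p(1),\qquad\beta=(C+k^{-1}I)^{-1}c .$$

The term in parentheses is asymptotically orthogonal to $U$. Its Gram matrix tends to

$$K_k=E(\xi_0-\beta'q)(\xi_0-\beta'q)'=K_0-\beta'C\beta-2k^{-1}\beta'\beta .$$

The limiting squared cosines are thus the eigenvalues of $(I+K_k)^{-1}$. The formula shows that $K_k\preceq K_0$. Since $\beta'q$ is a function of $(r_j)$, also $K_k\succeq K_\infty$.

The matrix $\beta$ minimizes $E\|\xi_0-\beta'q\|^2+k^{-1}\|\beta\|^2$. By uniqueness of Fourier transforms, the centered functions $q_i$ span a dense subspace of the centered square integrable functions of $(r_j)$. Comparing $\beta$ with the coefficients of a fixed finite approximation to $E\{\xi_0\mid(r_j)\}$ gives $\limsup_k\mathrm{tr}K_k\le\mathrm{tr}K_\infty$. So $K_k\to K_\infty$.

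(ii) Every $Ee_je_l'$ is a multiple of $I_n$, so the sequences $(\xi_j)$ and $(r_j)$ are uncorrelated. In the Gaussian case they are independent, and $K_\infty=K_0$.

Otherwise, some finite combination $\zeta=\sum_ja_j\varepsilon_j$ is not normal. Let $\phi$ be its characteristic function, choose $s_0$ so that $\phi\neq0$ on $(-s_0,s_0)$, and put $\psi=\phi'/\phi$. The vector $\bar e=\sum_ja_je_j$ has independent coordinates distributed as $\zeta$.

Suppose $K_\infty=K_0$ for a given $W$. Then $E\{\xi_0\mid(r_j)\}=0$, and stationarity gives $E\{W'\bar e\mid(r_j)\}=0$. For a unit vector $t$ with $W't=0$, the variable $t'\bar e$ is a function of $(r_j)$. Hence $E\{W'\bar e\exp(is\,t'\bar e)\}=0$, which is the same as

$$W'\big(\psi(st_1),\dots,\psi(st_n)\big)'=0,\qquad|s|<s_0. \tag{11}$$

Choose $t$ uniformly on the unit sphere of $\mathrm{span}(W)^\perp$. Then $t$ is uniform on the unit sphere of $\mathbb R^n$. Given $t$, the space $\mathrm{span}(W)$ is a uniform $m$-dimensional subspace of $t^\perp$. Almost surely $|t_1|$ and $|t_2|$ are positive and distinct.

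For such a $t$, there is an $s$ for which the vector $(\psi(st_i))_i$ is not a complex multiple of $t$. If there were none, the function $\chi(s)=\psi(s)/s$ would satisfy $\chi(s)=\chi(\kappa s)$ near zero, for some $0<|\kappa|<1$. Iterating would give $\chi(s)=\lim_{x\to0}\chi(x)=-\mathrm{Var}\,\zeta$ near zero. Then $\zeta$ would have the moments of a normal law, and so would be normal.

For this $s$, the real or imaginary part of the vector has a nonzero projection onto $t^\perp$. A uniform subspace of $t^\perp$ is orthogonal to that projection with probability zero. So (11) fails almost surely.

(iii) The differences between distinct possible values of $e_0$ form a countable set, and almost surely none of them lies in $\mathrm{span}(W)$. Then $r_0$ determines $e_0$, so $K_\infty=0$. □

For independent noise entries, the matrix $K_\infty$ gives the best possible risk to leading order for large spikes.

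**Proposition 1.** *Let the $\varepsilon_j$ in (c3) be independent, let $n\ge m+2$, and let $U$ be unrestricted. Denote by $R^*(s)$ the lower limit of $R_d(0)$ when every $\sigma_j$ is multiplied by $s$. Then*

$$s^2R^*(s)\to E\,\mathrm{tr}K_\infty\quad\text{as }s\to\infty,$$

*whereas the corresponding limit for PCA is $E\,\mathrm{tr}K_0<\infty$.*

## Appendix A. Proof of Proposition 1

Multiplying $W$ by $s$ divides $K_0$ and $K_\infty$ by $s^2$. This gives the statement for PCA, by monotone convergence. The inverse Wishart mean $E\,\mathrm{tr}K_0$ is finite because $n\ge m+2$. Theorem 4(i) gives $s^2R^*(s)\le E\,\mathrm{tr}K_\infty$.

For the lower bound, let $G$ have independent rows $g_j'/\sqrt d$ with $g_j\sim\mathcal N(0,I_m)$. Use the prior $U=G(G'G)^{-1/2}$. Since $G'G\to I$, the conditional law of $W(G'G)^{1/2}$ given $G$ approaches that of $W$ in total variation. We may therefore replace the data by $Y=sGW'+N$, at a cost of $o(1)$ in any average risk.

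Reveal $W$, and put

$$\bar G=E(G\mid Y,W),\qquad v_j=\mathrm{tr}\,\mathrm{Cov}(g_j\mid W,\,sWg_j+e_j).$$

Given $(Y,W)$, the rows of $G$ are independent. Hence, for every estimator,

$$E\{\|\hat U'(G-\bar G)\|^2\mid Y,W\}\le\frac md\max_{j\le d}v_j .$$

The right side tends to zero, because given $W$ the $v_j$ are independent, identically distributed and integrable. Thus $\rho_s^2\ge m-\|\bar G\|^2-o_p(1)$. By the law of large numbers, $m-\|\bar G\|^2\to E(v_1\mid W)$. It follows that $R^*(s)\ge Ev_1$.

For fixed $W$, observing $sWg_1+e_1$ is equivalent to observing $(r_1,\,g_1+\xi_1/s)$. Therefore

$$s^2E(v_1\mid W)=E\,\mathrm{tr}\,\mathrm{Cov}(\xi_1\mid r_1,\,g_1+\xi_1/s)=\mathrm{tr}K_\infty-E\|h_s\|^2,$$

where $h_s=E(\zeta\mid r_1,\,g_1+\xi_1/s)$ and $\zeta=\xi_1-E(\xi_1\mid r_1)$.

It remains to show that $E\|h_s\|^2\to0$. By approximation in $L_2$, we may take $\zeta$ to be a bounded function of $(\xi_1,r_1)$ with $E(\zeta\mid r_1)=0$. Then $h_s$ is bounded uniformly in $s$. The law of $(\xi_1,r_1,g_1+\xi_1/s)$ tends in total variation to that of $(\xi_1,r_1,g_1)$. So

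$$E\|h_s\|^2=E\,\zeta'h_s(r_1,g_1+\xi_1/s)=E\,\zeta'h_s(r_1,g_1)+o(1)=o(1).$$

Fatou's lemma, applied to the integral over $W$, completes the proof. □
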